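# Sharp Low-Speed Limits on Smooth Optimal Line-Following for a Kinematic Unicycle

Claude

*Autonomous unpublished manuscript*

**Abstract**—Infinite horizon optimal following of a straight path by a kinematic unicycle is studied for unit quadratic weights and a small constant desired speed $v$. Approximate dynamic programming for this problem presumes a continuously differentiable value function. For the usual virtual target with fixed gain $k_1>0$, the largest cost level below which this presumption holds is shown to have exact order $v$, $v^{5/7}$, or $v^{3/4}$, according as $k_1^2$ is less than, equal to, or greater than $(\sqrt5-1)/2$. Among stable linear target laws of order $n$ with a single critical frequency, the best order is $v^{(2n+3)/(3n+4)}$, and an explicit law attains it. Above a constant multiple of the threshold, a lower bound on the worst-case excess cost is proved for every controller, adaptive or not, whose response depends continuously on the initial state.

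## I. Introduction

A path-following controller measures the vehicle's error from a point on the path. If that point is obtained by projection, the vehicle must start inside a tube around the path. The virtual target of [2] removes this restriction. Walters, Kamalapurkar, Andrews, and Dixon [1] combine such a target with approximate dynamic programming (ADP). Their ultimate boundedness result assumes that the value function is continuously differentiable on the operating region. In [1], the remaining error is attributed to the choice of basis, and a richer basis is suggested as a way to improve performance throughout the state space.

Smoothness of infinite horizon value functions has been examined in several settings. The result in [3] gives smoothness on an unspecified neighborhood of an equilibrium with a stabilizable linearization. In [4], a curvature condition yields a smooth synthesis for discounted problems on compact manifolds. The closest negative result is [5], where an exact reflection symmetry makes the pendulum's value function nonsmooth at the hanging position. Smooth feedbacks with $L^p$-type error bounds are constructed for nonsmooth value functions in [6]. These results do not determine the size of the region available to [1]. The question is most pressing at low speed, because the linearization loses stabilizability at $v=0$.

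In this result, the exact order of the smooth cost level is determined for a straight path and the unit weights used in [1]. The order is $v$ unless the cheapest sideways maneuver has zero frequency. In that case the forward motion excites the maneuver resonantly, and the level rises to order $v^{(2m+1)/(3m+1)}$, where $m$ measures the flatness of a frequency response of the virtual target. The analysis covers every stable linear target law whose cheapest frequency is unique. Within this class, the exponent can approach $2/3$ but cannot reach it. Beyond the threshold, continuous controllers incur an excess cost that no basis or learning law removes.

The frequency test is in the spirit of periodic optimal control [7], and the multiplier expansions are of Krotov type [8]. The argument of [5] does not apply, because the relevant symmetry, reversal of the direction of travel, is broken when $v>0$. That symmetry is shown to hold approximately on nearly optimal trajectories, which suffices for a Borsuk–Ulam argument.

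## II. Vehicle Model

Let $s$, $y$, and $\theta$ be the along-track, lateral, and heading errors. Let $v+u$ and $w$ be the linear and angular velocities. On a straight path, the kinematics in [1] are
$$\dot s=-\dot s_p+(v+u)\cos\theta,\qquad \dot y=(v+u)\sin\theta,\qquad \dot\theta=w. \tag{1}$$
With $D=d/dt$, the virtual target moves according to
$$\dot s_p=v\cos\theta+K(D)s, \tag{2}$$
where $K$ is a proper real rational transfer function with a minimal realization of dimension $n-1$. The law in [1], [2] is $K=k_1$, with $n=1$. The path parameter does not affect the errors and is omitted.

Collect $s$ and the states of $K$ in $\xi\in\mathbb R^n$. Then
$$\dot\xi=A_0\xi+B_0a,\qquad s=C_0\xi,\qquad a\triangleq u\cos\theta, \tag{3}$$
where $(A_0,B_0)$ is controllable. The law is called *stable of order $n$* if $A_0$ is Hurwitz, and only such laws are considered. The transfer function from $a$ to $s$ is
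$$H(z)=\frac1{z+K(z)}=\frac{p(z)}{d(z)},\qquad d(z)=\det(z-A_0).$$

Write $x=(\xi,\theta)$ and $\zeta=(x,y)$, and abbreviate the dynamics as $\dot\zeta=\mathcal F(\zeta,u,w)$. Positive constants $c,C$ depend only on the target law, and $v$ is sufficiently small in terms of that law. Integrals without limits are over $[0,\infty)$.

## III. Formulation of Optimal Control Problem

The cost is
$$J=\int\left(s^2+y^2+\theta^2+u^2+w^2\right)dt. \tag{4}$$
The value function $V$ is its infimum over $u,w\in L^2$. Define
$$\Omega_\ell=\{V<\ell\},\qquad \ell^*(v)=\sup\{\ell:V\in C^1(\Omega_\ell)\}.$$

A *continuous controller* on $\Omega_\ell$ assigns an input $(u,w)$ to each initial state in $\Omega_\ell$, continuously into $L^2(0,t)$ for every finite $t$. This includes locally Lipschitz static, dynamic, and adaptive feedbacks with complete solutions and continuously initialized internal states. Define
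$$\Delta(\ell)=\inf_{\text{continuous controllers}}\ \sup_{\Omega_\ell}\,(J-V).$$

A trajectory of finite cost lies in $H^1$. Integrating the derivatives of $\theta^2$ and $y^2$ gives $\theta^2\le J$ and $y^2\le J(v+\|y\|_\infty)$, so
$$\|\theta\|_\infty^2\le J,\qquad \|y\|_\infty\le J+v. \tag{5}$$

**Lemma 1.** *The set $\Omega_\ell$ is open, and each of its points has an optimal trajectory. Each optimal trajectory has a unique multiplier $\Lambda=(\Lambda_\xi,\Lambda_\theta,b)\in H^1$ for which $J+2\int\Lambda^T(\mathcal F-\dot\zeta)$ is stationary under variations fixing $\zeta(0)$. In particular,*
$$\dot b=-y,\quad \dot\Lambda_\xi=-A_0^T\Lambda_\xi-C_0^Ts,\quad u=-B_0^T\Lambda_\xi\cos\theta-b\sin\theta. \tag{6}$$
*If optimal trajectories are unique throughout $\Omega_\ell$, then $V\in C^1(\Omega_\ell)$ and $\Delta(\ell)=0$. If $V$ is differentiable at a point, the optimal trajectory from that point is unique.*

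*Proof:* Consider trajectories with bounded costs and convergent initial states. Along a subsequence, the inputs converge weakly and the states converge locally uniformly. Since $\mathcal F$ is affine in the inputs, this yields existence of minimizers and lower semicontinuity of $V$.

The constraint map $(\zeta,u,w)\mapsto(\dot\zeta-\mathcal F,\zeta(0))$ is $C^1$ from $H^1\times L^2\times L^2$ to $L^2\times\mathbb R^{n+2}$. Its derivative is onto. Indeed, under $\delta u=0$ and $\delta w=-\delta y-\delta\theta$, the linearized system matrix is a Hurwitz matrix plus an $L^2$ function, and is exponentially stable by Gronwall's inequality.

The Lagrange rule gives a unique $\Lambda\in L^2$. The adjoint equation shows that $\Lambda$ is bounded, and then that it lies in $H^1$. The implicit function theorem embeds the optimal trajectory in a $C^1$ family indexed by the initial state. The cost of this family touches $V$ from above with gradient $2\Lambda(0)$. Hence $\Omega_\ell$ is open, $V$ is continuous there, and $2\Lambda(0)$ is a supergradient. Where $V$ is differentiable, $\Lambda(0)$ is determined, and the Hamiltonian equations determine the trajectory.

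If minimizers are unique, weak convergence and convergence of (4) give strong convergence of minimizers as the initial state varies. By surjectivity, the multipliers also converge. A continuous function with a continuous field of supergradients is $C^1$. ∎

Tails of optimal trajectories are optimal. Changing the signs of $y,\theta,w$ preserves optimality and changes the sign of $b$.

## IV. Approximate Solution

To facilitate the analysis, the problem is compared with a family of linear quadratic problems indexed by $b$. Define
$$\Phi(\omega)=(1+\omega^2)\left(1+|H(i\omega)|^2\right). \tag{7}$$

**Assumption 1.** The function $\Phi$ has exactly one minimizer $\omega_c$ on $[0,\infty)$, called the critical frequency.

Section VI verifies this assumption for every constant gain. Let $b_c=\Phi(\omega_c)^{1/2}$, and let $2m$ be the order of the zero of $\Phi-b_c^2$ at $\omega_c$. The formula
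$$\Pi(\omega^2)=|d(i\omega)|^2(\Phi(\omega)-b_c^2)$$
defines a monic polynomial $\Pi$ of degree $n+1$.

The law is called *resonant* if $\omega_c=0$. Set $\gamma=(2m+1)/(3m+1)$ for a resonant law, and $\gamma=1$ otherwise. Define
$$\rho_0=v^\gamma,\qquad T_0=\rho_0^{-1/(2m+1)},\qquad \delta_0=T_0^{-2m}=\rho_0T_0. \tag{8}$$
For a resonant law, $v=T_0^{-3m-1}$.

When $J\le1$, (5) allows $\mu=(a,w)$ to serve as the input. Then
$$\dot x=A_1x+B\mu,\qquad \dot y=v\sin\theta+a\tan\theta,$$
where $A_1=\operatorname{diag}(A_0,0)$ and $B=\operatorname{diag}(B_0,1)$. A solution of the linear equation is called a *motion*, and subscripts identify its components and inputs. Define
$$q=s^2+\theta^2+a^2+w^2,\qquad L_b=q+2b(v+a)\theta,$$
$$R_b=a^2\tan^2\theta+2bv(\sin\theta-\theta)+2ba(\tan\theta-\theta).$$
A motion $h$ with $h(0)=0$ satisfies $\int|h|^2\le C\int q(h)$. For any $\beta\in H^1$, integration by parts gives
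$$J=2\beta(0)y(0)+\int\left[(y+\dot\beta)^2-\dot\beta^2+L_\beta+R_\beta\right]. \tag{9}$$

The following result of Willems [9] is used. Let $(A_1,B)$ be controllable, and let a real quadratic form in $(x,\mu)$ have input part $|\mu|^2$. Suppose its Hermitian extension is nonnegative on all harmonic motions. Then there are a symmetric $P$ and a matrix $F$ such that the form plus $2x^TP\dot x$ equals $|\mu-Fx|^2$, and $A=A_1+BF$ has no eigenvalue with positive real part.

On harmonic motions, $q+2b_ca\theta$ becomes
$$(1+|H|^2)|a|^2+(1+\omega^2)|\theta|^2+2b_c\operatorname{Re}(a\bar\theta),$$
whose determinant is $\Phi-b_c^2\ge0$. The cited result supplies $P_+$, $A$, and $\nu_+=\mu-Fx$. Changing the signs of $\theta,w$ gives $P_-$ and $\nu_-$. Therefore
$$q+2ba\theta+2x^TP_b\dot x=\lambda_+|\nu_+|^2+\lambda_-|\nu_-|^2, \tag{10}$$
where $\lambda_\pm=\frac12(1\pm b/b_c)$ and $P_b=\lambda_+P_++\lambda_-P_-$.

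At frequency $\omega$, the map $(a,\theta)\mapsto\nu_+$ has determinant $\det(i\omega-A)/d(i\omega)$. Thus $|\det(i\omega-A)|^2=\Pi(\omega^2)$. The imaginary eigenvalues of $A$ are consequently $\pm i\omega_c$, with multiplicity $m$.

Define the polynomial vector
$$X(z)=\frac{d(-z)}{d(0)^2}\begin{bmatrix}(1-z^2)\operatorname{adj}(z-A_0)B_0\\ -b_c\,d(z)\end{bmatrix}.$$
For smooth $f$, the function $h=X(D)f$ is a motion with
$$a_h=(1-D^2)\tilde f,\qquad \theta_h=-b_c\tilde f,\qquad \tilde f=\frac{d(D)d(-D)f}{d(0)^2}. \tag{11}$$
Write $\nu_+(h)=W(D)f$. By (10),
$$|W(i\omega)|^2=|d(i\omega)/d(0)|^4(1+\omega^2)(\Phi-b_c^2),$$
so $W$ vanishes to order $m$ at $\pm i\omega_c$. Also, $(z-A)X=BW$ and $X(i\omega_c)\ne0$. The first $m$ Taylor coefficients of $X$ at $i\omega_c$ therefore form a Jordan chain spanning the generalized eigenspace.

**Lemma 2.** *For large $T$, motions on $[0,T]$ have the following properties.*

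*(i) If $h(0)=0$, then $\int_0^T|h|^2+T\sup|h|^2\le CT^{2m}\int_0^T|\nu_+(h)|^2$.*

*(ii) Let $\|h\|_T^2=\int_0^T(|\nu_+(h)|^2+T^{-2m}|h|^2)$. For every $h$, some motion $\tilde h$ joins $h(0)$ to $0$ with $\|\tilde h\|_T\le C\|h\|_T$.*

*(iii) Some motion $h_T$ from $0$ to $0$ satisfies $\int_0^Ta\theta=-1$, $\int_0^Tq\le C$, and $\int_0^T|\nu_+|^2\le CT^{-2m}$.*

*Proof:* Part (i) follows from $\dot h=Ah+B\nu_+$ and $\|e^{At}\|\le C(1+t)^{m-1}$.

For (ii), part (i) gives $\|e^{At}h(0)\|_T\le C\|h\|_T$. It therefore suffices to treat the spectral components of this free motion. Let the stable component coast until $T-1$, and then steer it to zero in unit time. Its squared norm is at most $CT^{-2m}|h(0)|^2\le C\|e^{At}h(0)\|_T^2$.

Each remaining component is $X(D)(e^{\pm i\omega_ct}f)$, where $f$ is a polynomial of degree below $m$. Its first Jordan coordinate has modulus $|f|$. Replace $f$ by $\chi(t/T)f$, where $\chi$ is smooth, equals one near $0$, and vanishes near $1$. The $k$th derivative of this product has $L^2$ norm at most $CT^{-k}\|f\|_{L^2(0,T)}$, and only orders $k\ge m$ enter $\nu_+$. Summing the components proves (ii).

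For (iii), take $X(D)(T^{-1/2}\chi(t/T)\cos\omega_ct)$ with $0\ne\chi\in C_c^\infty(0,1)$. Then $c\le\int q\le C$ and $\int|\nu_+|^2\le CT^{-2m}$. By (10), $\int a\theta\le-c$, and rescaling completes the proof. ∎

**Lemma 3.** *Let $\bar\zeta$ be optimal with $|b|\le b_c$. Let $\zeta$ be a trajectory with $x(0)=\bar x(0)$, and let both costs be at most $\ell\le1$. With $h=x-\bar x$ and $\eta=y-\bar y$,*
$$J(\zeta)=J(\bar\zeta)+2b(0)\eta(0)+\int\Big[\sum_\pm\lambda_\pm|\nu_\pm(h)|^2+\eta^2\Big]+O(\ell+v)\int q(h). \tag{12}$$

*Proof:* Varying $x$ by a motion while holding $y$ fixed, Lemma 1 gives
$$\int(L_b'+R_b')h=0, \tag{13}$$
where primes denote differentials in $(x,\mu)$ along $\bar\zeta$. In (6), $\Lambda_\xi$ is the convolution of future values of $\bar s$ with an exponentially decaying kernel. Hence $|\bar a|\le C\sqrt\ell$.

The second derivatives of $R_b$ satisfy
$$R_{aa}=O(\theta^2),\quad R_{a\theta}=O(|a\theta|+\theta^2),\quad R_{\theta\theta}=O(a^2+|a\theta|+v).$$
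Between the two trajectories, $|\theta|,|\theta_h|\le C\sqrt\ell$ and $|a|\le C\sqrt\ell+|a_h|$. The second-order Taylor remainder of $R_b$ is therefore $O(\ell+v)q(h)$.

Apply (9) with $\beta=b$ to both trajectories, and use (13) and (10). The remaining term is $\int h^T\dot P_bh$, which is $O(\ell+v)\int q(h)$ by (5) and (6). ∎

## V. Smoothness and Performance Analysis

The next two lemmas show that $b$ first approaches $b_c$ at a cost of order $\rho_0$.

**Lemma 4.** *Every optimal trajectory with cost below $c\rho_0$ satisfies $|b|\le b_c-\delta_0$.*

*Proof:* Let $(T,\delta)=(T_0,\delta_0)$ for a resonant law, and $(T,\delta)=(b_c/(8v),b_c/2)$ otherwise. Suppose $J\le\rho_0$ and $|b|$ reaches $b_c-\delta$. Restart at the last such time, and choose signs so that $b(0)>0$. Since $|\dot b|\le2\rho_0$, both $b\ge b_c/4$ and $0\le b_c-b\le3\delta$ hold on $[0,T]$.

Use (13) with $h=X(D)f$, where $f=\chi(t/T)$ and $\chi\in C_c^\infty(0,1)$ is nonnegative and nonzero. Integration by parts, (11), and $d(D)\bar s=p(D)\bar a$ yield
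$$\int\left[\bar ss_h+\bar\theta\theta_h+\bar aa_h+\bar ww_h+b_c(\bar a\theta_h+a_h\bar\theta)\right]=\frac1{d(0)^2}\int\bar a\,\Pi(-D^2)f.$$
In both cases $|\Pi(-D^2)f|\le C\delta$. The terms of (13) containing $b-b_c$ or $R_b'$ are bounded by $C\delta(|\bar a|+|\bar\theta|)$. Since $\theta_h=-b_cf+O(T^{-2})$,
$$cvT\le\Big|v\int b\,\theta_h\Big|\le C\delta\sqrt{TJ}.$$
Thus $J\ge cv^2T/\delta^2\ge c\rho_0$. ∎

**Lemma 5.** *Some optimal trajectory with cost at most $C\rho_0$ satisfies $|b|\le b_c$ and $b(0)\ge b_c-C\delta_0$.*

*Proof:* *Step 1 (a lower bound on the cost).* Let $b_0=\Phi(0)^{1/2}$, which equals $b_c$ exactly for resonant laws. Constant motions are parametrized by $(a,\theta)$ and have $q=b_0^2a^2+\theta^2$. For $\beta=b_0\tanh\varphi\in[0,b_c)$, the minimum of $L_\beta$ over constant motions is $-\hat y^2$, attained at $(\hat a,\hat\theta)$, where
$$\hat y=vb_0\sinh\varphi,\qquad \hat a=v\sinh^2\varphi,\qquad \hat\theta=-\hat y\cosh\varphi.$$

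Let $\hat\nu_\pm$ be the corresponding values of $\nu_\pm$, and evaluate $\lambda_\pm$ at $\beta$. By minimality, the linear form $2\sum\lambda_\pm\hat\nu_\pm^T\nu_\pm+2\beta v\theta$ vanishes whenever $\dot x=0$. It therefore equals $-v\,l(\beta)^T\dot x$ for a unique vector $l(\beta)$, and
$$L_\beta+(2P_\beta x+vl)^T\dot x=\sum_\pm\lambda_\pm|\nu_\pm-\hat\nu_\pm|^2-\hat y^2,\qquad \sum_\pm\lambda_\pm|\hat\nu_\pm|^2=\hat y^2. \tag{14}$$

The derivative of $l$ is bounded on $[0,b_c)$. This is immediate if $b_0>b_c$. If $b_0=b_c$, constant motions have $|\nu_\pm|=|b_ca\pm\theta|$. Then $\lambda_\pm\hat\nu_\pm$ is a fixed vector times $\lambda_\pm(b_c\hat a\pm\hat\theta)=\mp v\beta/2$, so $l$ is linear.

Now let $\dot\beta=-\hat y$ with $\beta(0)=b_c-\delta_0$. Writing $\sigma=v\cosh^3\varphi$,
$$\dot\varphi=-\sigma\tanh\varphi,\quad \dot{\hat y}=-\sigma\hat y,\quad \dot{\hat a}=-2\sigma\hat a,\quad \dot\sigma=-3\sigma^2\tanh^2\varphi. \tag{15}$$
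For a resonant law, $\cosh^2\varphi=(4\lambda_+\lambda_-)^{-1}\le CT_0^{2m}$. Otherwise $\varphi$ is bounded. In both cases,
$$\hat y\le C\rho_0,\qquad \sigma\le C/T_0,\qquad \lambda_-\cosh^2\varphi\le C,\qquad \int\hat y^2\le C\rho_0.$$
By (9) and (14), every trajectory with $x(0)=0$ and cost $O(\rho_0)$ satisfies
$$J=2(b_c-\delta_0)y(0)-2\int\hat y^2+\mathcal E+O(\rho_0^2), \tag{16}$$
where
$$\mathcal E=\int\Big[\sum_\pm\lambda_\pm|\nu_\pm-\hat\nu_\pm|^2+(y-\hat y)^2\Big]\ge0.$$
The error in (16) is bounded by $\int|R_\beta|+C\int\hat y(|x|^2+v|x|)$.

*Step 2 (a trajectory that nearly attains the bound).* Let $g=\hat\theta+b_c\hat a$. Let $\chi=\chi(t/T_0)$ be a smooth cutoff that vanishes near $t=0$ and equals one for $t\ge T_0$. Define
$$x=X(D)(\chi\hat a)+(0,\chi g),\qquad y(t)=-\int_t^\infty(v\sin\theta+a\tan\theta).$$
The minimizing constant motion is $X(0)\hat a+(0,g)$. Put $Y=\hat y\cosh\varphi$. From (15), and from $g=-\hat ye^{-\varphi}$ in the resonant case,
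$$|\hat a^{(k)}|\le C_k\sigma^kY,\quad |g|\le C\hat y,\quad |\dot g|\le C\sigma\hat y,\quad (v+Y)Y\le C\sigma\hat y.$$

For $t\ge T_0$, the pair $(x,\mu)$ differs from its constant minimizer by $O(\sigma Y)$. Hence $\lambda_-|\nu_--\hat\nu_-|^2\le C\sigma^2\hat y^2$. Furthermore,
$$\nu_+-\hat\nu_+=(W(D)-W(0))\hat a+O(|\dot g|)=O(T_0\sigma\hat y),$$
where $\sigma^mY\le CT_0\sigma\hat y$ is used in the resonant case. Finally,
$$|\dot y-\dot{\hat y}|\le C(v+Y)Y(\sigma+Y^2)\le C\sigma^2\hat y.$$
Since $\sigma$ decreases, integration gives $|y-\hat y|\le C\sigma\hat y$. The interval $[T_0,\infty)$ thus contributes at most $CT_0\int\sigma\hat y^2\le CT_0\rho_0^2$ to $\mathcal E$.

On $[0,T_0]$, the same estimates hold for $\nu_\pm-\chi\hat\nu_\pm$ with $1/T_0$ in place of $\sigma$. Also $|\dot y|\le C\sigma\hat y$, so $|y|\le C\rho_0$. By the second identity in (14), the integrand of $\mathcal E$ is $O(\rho_0^2)$ there.

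The trajectory therefore has $\mathcal E\le C\rho_0\delta_0$. It starts at $(0,y_1)$ with $|y_1|\le C\rho_0$, and its cost $J_1$ is $O(\rho_0)$ because $\int Y^2\le C\rho_0$.

*Step 3 (comparison).* For small $|y|$,
$$V(0,y)\le C|y|. \tag{17}$$
Indeed, for $y>0$ take $u=-\theta=\epsilon te^{-t}$. The intermediate value theorem gives $\epsilon^2\le Cy$ for which the lateral error tends to zero. The case $y<0$ is symmetric.

An optimal trajectory from $(0,y_1+\rho_0)$ consequently has cost $J_2=O(\rho_0)$. By (16),
$$J_2-J_1\ge2b_c\rho_0-C\rho_0\delta_0.$$
If its multiplier satisfies $|b|\le b_c$, then (12) gives $J_2-J_1\le2b(0)\rho_0+C\rho_0^2$, which proves the claim. Otherwise, restart it at the last time at which $|b|=b_c$, and change signs if necessary. ∎

**Theorem 1.** *Consider (1)–(4) with a fixed stable target law satisfying Assumption 1. There are $c,C>0$ such that the following hold for all sufficiently small $v>0$.*

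*(a) If $0<\ell\le cv^\gamma$, then optimal trajectories from $\Omega_\ell$ are unique, $V\in C^1(\Omega_\ell)$, and $\Delta(\ell)=0$.*

*(b) If $Cv^\gamma\le\ell\le c$, then $V$ fails to be differentiable at some point of $\Omega_\ell$, and*
$$\Delta(\ell)\ge c\,\ell^{(4m+1)/(2m+1)}. \tag{18}$$

*In particular, $cv^\gamma\le\ell^*(v)\le Cv^\gamma$.*

*Proof:* For (a), apply (12) to two optimal trajectories from the same point. Lemma 4 gives $\lambda_\pm\ge\delta_0/(2b_c)$, and (10) with $b=0$ gives $\int\sum|\nu_\pm(h)|^2=2\int q(h)$. Thus
$$0\ge(\delta_0/b_c-C\rho_0)\int q(h).$$
Since $\delta_0/\rho_0=T_0$ is large, $h=0$, and Lemma 1 applies.

For (b), Lemma 1 shows that it suffices to prove (18). Let $\bar\zeta$ be given by Lemma 5, and set
$$\rho=\frac{\ell}{2b_c+1},\qquad T=\rho^{-1/(2m+1)},\qquad E=\rho^2T=\rho T^{-2m}.$$
Below, $o(\cdot)$ refers to $\rho\to0$ and $\rho_0/\rho\to0$, with the auxiliary numbers $S,N,M$ fixed. These estimates are uniform over the trajectories considered. Constants $C$ do not depend on $S,N,M$.

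All trajectories start at $\zeta_0=\bar\zeta(0)+(0,\rho)$. Write
$$h=x-\bar x,\qquad \eta=y-\bar y,\qquad \nu=\nu_+(h),\qquad J_0=J(\bar\zeta)+2b(0)\rho.$$
If $t\le ST$ and $\int_0^tq(h)=O(\rho)$, then
$$\eta(t)=\rho+\int_0^ta_h\theta_h+o(\rho). \tag{19}$$
The omitted terms are $O(\sqrt{\rho_0\rho}+v\sqrt{ST\rho}+\rho^2)$.

On $[0,ST]$, $\lambda_-\le C(\delta_0+\rho_0ST)=o(\rho T)$. For trajectories of cost $O(\rho)$, (12) therefore gives
$$J\ge J_0+\int_0^{ST}(|\nu|^2+\eta^2)+o(E). \tag{20}$$
Equality holds, up to $o(E)$, if $h$ and $\eta$ vanish after $ST$.

*Step 1 (rejoining $\bar\zeta$).* Suppose $h(t_0)=0$ and $\eta(t_0)=\kappa\rho$, where $0\le\kappa\le1$ and $t_0\le(S-1)T$. Append $\sqrt{\kappa'\rho}\,h_T(t-t_0)$ from Lemma 2(iii). The final value of $\eta$ is nonnegative for $\kappa'=0$ and, by (19), negative for $\kappa'=2$. It vanishes for some $\kappa'=\kappa+o(1)$, after which the trajectory can follow $\bar\zeta$.

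This maneuver adds at most $(C\kappa+o(1))E$ to the integral in (20). Taking $t_0=0$ gives $V(\zeta_0)\le J_0+C_1E$ for a constant $C_1$.

For $j\le C_1+1$, let $\mathcal K(j)\subset L^2(0,NT)$ consist of the restrictions of $\nu$ from trajectories with $J\le J_0+jE$. Such trajectories remain in $\Omega_\ell$, since their cost is at most $2b_c\rho+o(\rho)$.

*Step 2 (a nonvanishing linear map).* Define
$$Z\nu=\big(h(kT/N)\big)_{k=1}^{N^2}\in\mathbb R^{N'},\qquad N'=(n+1)N^2.$$
Suppose $\nu\in\mathcal K(C_1+1)$ and $Z\nu=0$. Lemma 2(i) on each subinterval, together with (20), gives
$$\int_0^{NT}q(h)\le CN^{-2m}\rho+o(\rho).$$
For large $N$, (19) then gives $\eta\ge\rho/2$ on $[0,NT]$. Hence $\int_0^{NT}\eta^2\ge NE/4$, which contradicts (20) once $N>4(C_1+2)$. Fix such an $N$. Then $Z$ has no zero on $\mathcal K(C_1+1)$.

*Step 3 (approximate reflection).* Let $\epsilon=1/(2N'+1)$. It is shown next that some fixed $\alpha\in(0,1)$ satisfies
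$$\pm\alpha\,\mathcal K(j)\subset\mathcal K(j+\epsilon),\qquad C_1\le j\le C_1+1-\epsilon. \tag{21}$$

Take a trajectory with $J\le J_0+jE$, an integer $M\ge N$, and $S=N+M+M^2$. By (20) and $\int|h|^2\le C\rho$, some interval $I=[t_0,t_0+T]\subset[NT,(N+M)T]$ satisfies
$$\int_I\left(|\nu|^2+\eta^2+T^{-2m}|h|^2\right)\le CE/M.$$
In particular $\int_Iq(h)\le C\rho/M$, and (19) gives $\eta(t_0)\le CM^{-1/2}\rho+o(\rho)$.

For $t_0\le t\le ST$, (10) and Lemma 2(i) give
$$2b_c\int_{t_0}^ta_h\theta_h\le\int_0^{ST}|\nu|^2+C\sup_{[0,ST]}|h|^2=o(\rho).$$
Thus $\eta\le\eta(t_0)+o(\rho)$ on an interval of length at least $M^2T$. By (20), $\eta(t_0)\ge-C\rho/M+o(\rho)$.

Set $\alpha^2=1-M^{-2/3}$ and construct a new trajectory in three pieces.

1. On $[0,t_0]$, use $\pm\alpha h$. By (19), the new lateral deviation is $\tilde\eta=\alpha^2\eta+M^{-2/3}\rho+o(\rho)$. The constant term has squared $L^2$ norm at most $2M^{-1/3}E$. This piece contributes at most $(j+CM^{-1/6}+o(1))E$ to the integral in (20).
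2. On $I$, steer the motion to zero by Lemma 2(ii). This contributes at most $(C/M+o(1))E$ and changes $\tilde\eta$ by at most $C\rho/M+o(\rho)$. Since $M^{-2/3}$ dominates $C/M$, the final value satisfies $0<\tilde\eta\le CM^{-1/2}\rho$ for large $M$.
3. Rejoin $\bar\zeta$ by Step 1. This contributes at most $(CM^{-1/2}+o(1))E$.

By the equality case of (20), the new cost is at most $J_0+(j+CM^{-1/6}+o(1))E$. Fixing $M$ sufficiently large proves (21).

*Step 4 (the topological obstruction).* Suppose a continuous controller has excess cost at most $\epsilon E$ on $\Omega_\ell$. Given $\nu\in\mathcal K(j)$ and $\tau\in[0,NT]$, follow $\nu$ until $\tau$, and then start the controller from the state reached. The total cost is at most $J_0+(j+\epsilon)E$. The resulting element of $L^2(0,NT)$ is continuous in $(\nu,\tau)$. It equals $\nu$ at $\tau=NT$ and is independent of $\nu$ at $\tau=0$. Hence $\mathcal K(j)$ contracts to a point within $\mathcal K(j+\epsilon)$.

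Continuous odd maps
$$\psi_k:\mathbb S^k\to\mathcal K(C_1+(2k+1)\epsilon),\qquad 0\le k\le N',$$
are now obtained by the standard hemisphere construction (cf. [10]). Applying (21) to an optimal trajectory gives $\psi_0$. Given $\psi_k$, the contraction extends it to a map $\Gamma$ on the upper hemisphere of $\mathbb S^{k+1}$. Define $\psi_{k+1}(z)=\alpha\Gamma(z)$ there, and $\psi_{k+1}(z)=-\alpha\Gamma(-z)$ on the lower hemisphere. The definitions agree on the equator, and (21) gives the required range.

By the Borsuk–Ulam theorem, the continuous odd map $Z\psi_{N'}:\mathbb S^{N'}\to\mathbb R^{N'}$ has a zero. This contradicts Step 2. Therefore $\Delta(\ell)\ge\epsilon E$ whenever $\rho$ and $\rho_0/\rho$ are sufficiently small, which is (18). ∎

*Remark 1.* For the law in [1], $\Omega_\ell$ lies in the set $|y|\le\ell+v$, $|s|,|\theta|\le C\sqrt\ell$. Every fixed neighborhood of zero error therefore contains a point of nondifferentiability once $v$ is small, and Assumption 1 of [1] then fails for every basis. In the other direction, (17) shows that the smooth region contains all purely lateral offsets up to $cv^\gamma$.

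## VI. Examples

The exponent is now evaluated for constant gains and optimized over target laws.

**Theorem 2.** *For the problem (1)–(4), the following hold as $v\to0$ with the target law fixed.*

*(a) Every constant gain $k_1>0$ satisfies Assumption 1. With $k_*^2=(\sqrt5-1)/2$, Theorem 1 gives:*

| Gain | Order of $\ell^*(v)$ | Lower bound (18) |
|---|---|---|
| $k_1<k_*$ | $v$ | $c\ell^{5/3}$ |
| $k_1=k_*$ | $v^{5/7}$ | $c\ell^{9/5}$ |
| $k_1>k_*$ | $v^{3/4}$ | $c\ell^{5/3}$ |

*(b) Every stable law of order $n$ satisfying Assumption 1 has $\ell^*(v)=O(v^{(2n+3)/(3n+4)})$. For each $n\ge1$, some such law attains this order.*

*Proof:* Put $r=\omega^2$. For a constant gain,
$$\Phi=r+2+\frac{1-k_1^2}{r+k_1^2},\qquad \frac{d\Phi}{dr}=1-\frac{1-k_1^2}{(r+k_1^2)^2}.$$
If $k_1^4+k_1^2<1$, the unique minimum is nondegenerate and lies at $r=\sqrt{1-k_1^2}-k_1^2>0$. If $k_1^4+k_1^2>1$, the derivative is positive on $[0,\infty)$, so $\omega_c=0$ and $m=1$. At equality, the derivative vanishes only at $r=0$, where the second derivative is positive. Then $\omega_c=0$ and $m=2$. This proves (a).

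Since $\deg\Pi=n+1$, every resonant law has $m\le n+1$. The exponent $(2m+1)/(3m+1)$ decreases with $m$, which gives the upper bound in (b).

The bound is attained by a maximally flat design in the sense of Butterworth [11]. By Descartes' rule, $r^{n+1}-(1+r)^n$ has exactly one positive root $r_n$, and this root is simple. Hence
$$G(r)=\frac{r^{n+1}-(1+r)^n}{r-r_n}$$
is a monic polynomial of degree $n$ that is positive on $[0,\infty)$. Factor $G(\omega^2)=|d(i\omega)|^2$ with $d$ real, monic, and Hurwitz, and choose
$$K(z)=\frac{d(z)}{(z+1)^{n-1}}-z.$$
This function is proper. Since $G(-1)\ne0$, it has degree $n-1$, and the law is stable of order $n$. Substitution gives
$$\Phi=1+r+\frac{(1+r)^n}{G(r)}=1+r_n+\frac{r^{n+1}}{G(r)}.$$
Thus Assumption 1 holds with $\omega_c=0$ and $m=n+1$. ∎

For $n=1$, $r_1$ is the golden ratio and the construction returns $k_*\approx0.786$. Orders $2$ and $3$ give the exponents $7/10$ and $9/13$.

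## VII. Conclusion

For a straight path, unit weights, and a stable linear virtual target with one critical frequency, the exact low-speed order of the smooth cost level is determined. The best order available to the target law in [1] is $v^{5/7}$. Higher-order laws improve the exponent toward the unattained limit $2/3$. Beyond a constant multiple of the threshold, every continuous controller incurs a quantified worst-case excess cost, regardless of its basis or update law.

The constants are not uniform in the target law, so the results do not identify the best gain at a given speed. The exponent in (18) is proved only as a lower bound. Curved paths and laws for which several frequencies minimize $\Phi$ are not treated.
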